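# Beyond the worst case: how little feature visualizations reveal about typical deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

What do a unit's most and least activating images say about its response to other images? Geirhos et al. (2024) proved that every way of decoding these images fails on some constructed unit at some input. They left open whether it also fails on the units that training produces. We study this question for wide, fully connected ReLU networks in high dimension. First, their lower bound holds for all but a vanishing fraction of random units at depth $L$, up to a factor $1-O(1/L)$. Second, we determine the average error: at every input, the best decoder explains a fraction $(c+o(1))\log L/L^2$ of the unit's variance, with an identified constant $c>0$. Third, on uniform $d$-dimensional inputs, the best explanation of any kind with $o(d^2)$ bits explains a fraction of order $1/L$. The results extend to networks trained to Langevin equilibrium on a random teacher and, at finite precision, to hidden units after any fixed number of SGD steps on arbitrary data.

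## 1 Introduction

Activation maximization describes a unit $f$ by the inputs that drive it most strongly (Erhan et al., 2009; Olah et al., 2017). Geirhos et al. (2024) test this description by asking whether a decoder can predict $f$ from its minimizer, its maximizer and the two extreme values. Their main theorem covers several function classes, including neural networks. For every decoder and every $f$, it provides an $f'$ with the same visualization on which the decoder's sup-norm error is at least $(f'_{\max}-f'_{\min})/2$. A constant prediction does equally well.

The unit $f'$ is chosen after the decoder, and the error is only guaranteed at some input. Visualizations could therefore still be accurate for most networks on most inputs. Geirhos et al. accordingly pose the problem of proving negative results that account for the learning algorithm. We address it through three questions:

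1. **Average-case perspective: How much does activation maximization explain?** For typical units, the worst-case bound holds up to a factor that tends to one with depth. The explained variance has order $\log L/L^2$ (Section 2).
2. **Information perspective: Could another method do better?** Yes, but on uniform inputs every short explanation is limited to order $1/L$. A related bound holds for any test distribution (Section 3).
3. **Training perspective: Does learning change the answer?** The obstruction persists in three models of training (Section 4).

Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Average-case perspective: How much does activation maximization explain?

**Notation and definitions.** Inputs lie on $S=\{x\in\mathbb R^d:|x|^2=d\}$, and $R(x,y)=x\cdot y/d$. This includes networks on $[0,1]^d$ that first subtract the cube's center and normalize. A network of width $m$ computes

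$$h^0(x)=x/\sqrt d,\qquad h^l=\sqrt{2/m}\,\mathrm{ReLU}(W^lh^{l-1}),\qquad z=a\cdot h^L .$$

Thus $z$ is a logit or a pre-activation in layer $L+1$. The *unit* is $f=z-\bar z$, where $\bar z$ is the uniform average of $z$ over $S$. Until Section 4, all weights are independent standard Gaussians, which is the usual He initialization.

The min/max visualization is $\Phi_{\rm mm}=(x_{\min},x_{\max},f_{\min},f_{\max})$. Ties are broken by an independent Gaussian linear functional. A *$B$-bit explanation*, with $B\ge1$, is any random variable defined jointly with the weights that takes at most $2^B$ values. Examples are regularized visualizations, top dataset samples and text descriptions. A *decoder* $D$ measurably assigns a prediction $D(\Phi)(x)$ to each explanation and input.

The relevant constants come from the ReLU kernel

$$\kappa(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)q}{\pi},\qquad \xi(q)=\kappa^{\circ L}(q)=\sum_{p\ge0}c_pq^p .$$

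Put

$$v=1-c_0,\qquad \rho_L=\frac{c_1}{v},\qquad \rho_{L,k}=\frac{c_1+\dots+c_k}{v}.$$

For a test input $X\sim\nu$ independent of the weights and of $\Phi$, define

$$\mathcal E_\nu(\Phi)=\frac1v\inf_D\mathbb E\big(f(X)-D(\Phi)(X)\big)^2 .$$

*In the limit* means $m\to\infty$ followed by $d\to\infty$, with $L$ fixed. Explanations and decoders may depend on $m$, $d$ and $L$. Constants $C$ are absolute unless stated otherwise, and $C_L$ depends only on $L$.

**Table 1: Overview of the results in the limit.**

| Information given | Explained variance $1-\mathcal E_\nu$ | Sup error divided by $(f_{\max}-f_{\min})/2$ |
|---|---|---|
| none | $0$ | $1$ |
| $\Phi_{\rm mm}$ | $(4+o(1))\rho_L^2\log L$, for every $\nu$ | at least $\sqrt{1-\rho_L}$ |
| best $o(d^2)$ bits | $\rho_L$, for uniform $\nu$ | $1-(\frac12+o(1))\rho_L$ |

### 2.1 Main theoretical results

We start with the decoder that always predicts zero.

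**Proposition 1.** *In the limit, $\mathbb Ef(x)^2/v\to1$ at every $x$. As $L\to\infty$, $L\rho_L$ converges to a positive constant. Moreover, $\rho_{L,k}\le C\sqrt k/L$.*

Our first theorem replaces the constructed unit of Geirhos et al. by almost every unit.

**Theorem 1.** *Fix $L\ge1$ and $\varepsilon>0$. Let $\Phi$ be $\Phi_{\rm mm}$ or any explanation with $B(d)=o(d^2)$ bits. For every choice of decoders, with probability tending to one in the limit,*

$$\|f-D(\Phi)\|_\infty\ \ge\ \big(\sqrt{1-\rho_L}-\varepsilon\big)\,\frac{f_{\max}-f_{\min}}2 .$$

*For $\Phi_{\rm mm}$, with probability tending to one, the decoder also puts some input on the wrong side of $(f_{\max}+f_{\min})/2$.*

*Conversely, an explanation with $O(d\log d)$ bits achieves the factor $1-(\frac12+o(1))\rho_L$ as $L\to\infty$.*

A user might tolerate large errors on rare inputs. The next theorem, our main result, shows that the prediction is poor at every input.

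**Theorem 2.** *The error $\mathcal E_\nu(\Phi_{\rm mm})$ is the same for all $\nu$, including point masses. In the limit, its lower and upper limits are at least $1-\rho_L$, and as $L\to\infty$ both equal*

$$1-(4+o(1))\,\rho_L^2\log L\ =\ 1-\Theta\!\left(\frac{\log L}{L^2}\right).$$

*This rate and constant are attained by a decoder proportional to $(x_{\max}-x_{\min})\cdot x$.*

Consider a user who knows the architecture and the weight distribution and has unlimited computing power. Two images tell this user only about the linear part of the unit, which carries a fraction $\rho_L$ of the variance. The extrema are determined mostly by the nonlinear part, so each reveals only a fraction $(2+o(1))\rho_L\log L$ of the linear part. They are nearly orthogonal, so their contributions add. **The visualization is informative, but the variance it explains vanishes almost quadratically with depth.**

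## 3 Information perspective: Could another method do better?

The next bound holds at finite width and makes no assumption about how the explanation is computed.

**Theorem 3.** *Let $d\ge2$ and $k\ge1$, let $X,X'$ be independent with any law $\nu$ on $S$, and put*

$$\eta=\rho_{L,k}+\sqrt{2B\,\mathbb E R(X,X')^{2k+2}}+C_L\sqrt{B/m}+1/d .$$

*Every $B$-bit explanation satisfies $\mathcal E_\nu(\Phi)\ge1-\eta$. No rule based on $(\Phi,X)$ guesses the sign of $f(X)$ with probability above $\frac12+C\eta^{1/3}$.*

*For uniform $\nu$ and $B=o(d^2)$, the limiting error is therefore at least $1-\rho_L$. An explanation with $O(d\log d)$ bits attains this value.*

The optimal explanation is a rounded copy of one image, the activation-weighted average $\mu=\mathbb E_Y[f(Y)Y]$ with $Y$ uniform on $S$. It explains more variance than $\Phi_{\rm mm}$ by a factor of order $L/\log L$.

For other test distributions, it suffices that near-duplicates are rare. Suppose that $\mathbb P(|R(X,X')|>\cos\theta)\le1/(BL^2)$ for some $\theta\in(0,\pi/2]$. Taking $k=\lceil\theta^{-2}\log(2BL^2)\rceil$ and using $\cos\theta\le e^{-\theta^2/2}$ gives

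$$\eta\le \frac{C\sqrt{\log(2BL)}}{\theta L}+C_L\sqrt{B/m}+\frac1d .$$

## 4 Training perspective: Does learning change the answer?

**Theorem 4.**

**(a) Langevin equilibrium.** *Draw a teacher network with standard Gaussian weights. Label any fixed training inputs independently, using a likelihood $p(y\mid\text{teacher output})$. Draw a student of the same architecture from the Gibbs law of noisy gradient descent with weight decay, whose density is proportional to*

$$e^{-|w|^2/2}\prod_i p(y_i\mid\mathrm{output}_w(x_i)).$$

*Then Theorems 1–3 hold for each student unit in layer $L+1$, whatever the sample size.*

**(b) SGD on arbitrary data.** *Take a network with at least $L+1$ hidden layers, a scalar linear readout and standard Gaussian initial weights. Fix a finite labeled training set in $S$, a step size and a number of steps. Train all weights by SGD with squared or logistic loss. Let $f$ and $\hat f$ be a unit of layer $L+1$ before and after training. Then $\mathbb E\|\hat f-f\|_\infty^2\to0$ as $m\to\infty$.*

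*Consequently, as $m\to\infty$, the impossibility bounds for $B$-bit explanations in Theorems 1 and 3 hold for $\hat f$. So does the asymptotic formula of Theorem 2, when $\Phi_{\rm mm}(\hat f)$ is recorded on a sufficiently fine finite grid. Here $B$ and the grid do not depend on $m$.*

**(c) Any successful learner.** *Let $\hat f$ be produced by any algorithm and architecture from data labeled by a Gaussian teacher unit $f$. Suppose that $\mathbb E(\hat f(X)-f(X))^2\le\varepsilon^2v$ and $\eta\le1$. Then every decoder of every $B$-bit explanation predicts $\hat f(X)$ with root mean square error at least $(\sqrt{1-\eta}-\varepsilon)\sqrt v$.*

The parts are complementary. Parts (a) and (c) allow feature learning, and average over the task. In part (b) the hidden units barely move, but the data are arbitrary and may be known to the decoder.

## 5 Conclusion

1. **Average-case perspective:** In these models, the failure of activation maximization is typical and affects every input.
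2. **Information perspective:** Other explanations can do better, but short ones still explain a vanishing fraction of a deep unit's variance on well-spread inputs.
3. **Training perspective:** Accurate learning does not by itself make a unit explainable. A positive guarantee has to use further structure in the task or the architecture.

## A Literature

### A.1 Limits of explanation methods

The decoder framework is due to Geirhos et al. (2024). Bareeva et al. (2024) and Nanfack et al. (2024) manipulate visualizations by adversarial fine-tuning. Bilodeau et al. (2024) and Günther et al. (2025) prove impossibility results for local explanations over rich function classes. Rao (2025) and Suzuki and Wang (2026) limit short explanations through description complexity, which is close in spirit to Theorem 3. We know of no earlier determination of the predictive value of activation maximization for random or trained deep networks.

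### A.2 Sources of the techniques

The kernel and the wide limit are standard (Cho and Saul, 2009; Daniely et al., 2016; Hanin, 2021), as is the $L^{-2}$ decay of $v$ (Hayou et al., 2019). Di Lillo (2025) counts critical points of the limiting field.

We treat this field as a spherical spin glass. Its ground state formula is due to Chen and Sen (2017) and Jagannath and Tobasco (2017). Chen and Sen also record that differentiating the formula gives the maximizer's alignment with the linear term. Lemma 6 follows the use of many orthogonal peaks for lower tails by Huang and Sellke (2023). The main new steps are the depth asymptotics in Lemma 3(d) and the near-orthogonality of maximizer and minimizer in Lemma 4.

Theorem 3 is a Gaussian rate-distortion argument. Theorem 4(a) uses the Nishimori identity, and Theorem 4(b) is a uniform form of lazy training (Jacot et al., 2018; Chizat et al., 2019).

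## B Proofs and theory details

Write $t=c_1$ and $\zeta(q)=\sum_{p\ge2}c_pq^p$, so that $v=t+\zeta(1)$. An unmarked function norm is the $L^2$ norm under the uniform law on $S$.

### B.1 Results used

Besides Gaussian concentration and the inequalities of Dudley and Anderson, we use four results. In the first two, $g_0$ is a centered Gaussian field on $S$ with covariance $\zeta_0(R)$. Here $\zeta_0\ne0$ is a polynomial with nonnegative coefficients and $\zeta_0(0)=\zeta_0'(0)=0$. Let $\mathcal P$ be the set of continuous, positive, concave, nonincreasing functions on $[0,1]$.

**(R1)** (Chen and Sen, Theorem 1.) For a unit vector $e$ and $s\ge0$, as $d\to\infty$,

$$\frac1{\sqrt d}\max_{x\in S}\big(g_0(x)+\sqrt s\,e\cdot x\big)\ \xrightarrow{L^1}\ \min_{\varphi\in\mathcal P}\frac12\Big(s\varphi(0)+\int_0^1\zeta_0''\varphi+\int_0^1\frac1\varphi\Big).$$

**(R2)** (Huang and Sellke, Corollary 1.7, without external field.) For each $\delta>0$ there is $c>0$ such that, with probability tending to one, there are $\lfloor e^{cd}\rfloor$ points of $S$ with pairwise $|R|\le\delta$ at which $g_0\ge\max g_0-\delta\sqrt d$.

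**(R3)** (Chatterjee.) Let $Z,Z'$ be Gaussian vectors in $\mathbb R^n$ with equal means. If all $\mathbb E(Z_i-Z_j)^2$ and $\mathbb E(Z'_i-Z'_j)^2$ differ by at most $\delta$, then $|\mathbb E\max Z_i-\mathbb E\max Z'_i|\le\sqrt{\delta\log n}$. If the former never exceed the latter, then $\mathbb E\max Z_i\le\mathbb E\max Z'_i$.

**(R4)** (Talagrand.) A law on $\mathbb R^m$ with relative entropy $\mathsf H$ with respect to the standard Gaussian can be coupled to it with mean square distance at most $2\mathsf H$.

### B.2 Helper lemmas

**Lemma 1.** *The function $\xi$ is convex and increasing on $[-1,1]$, with $c_p\ge0$, $c_1,c_2>0$ and $\xi(1)=\xi'(1)=1$. As $L\to\infty$, $v\sim9\pi^2/(2L^2)$ and $L^3t$ has a positive limit. For $-1\le q<1$,*

$$|\xi(q)-c_0|\le\frac{Cv}{L\sqrt{1-q}}.\tag{1}$$

*Proof.* We have $\kappa(0)=1/\pi$, $\kappa(1)=1$, $\kappa'(q)=1-\arccos(q)/\pi$ and $\kappa''(q)=1/(\pi\sqrt{1-q^2})$. So $\kappa$ has the properties in the first sentence, and composition preserves them.

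Let $\cos\theta_l=\kappa^{\circ l}(0)$. Then

$$\cos\theta_{l+1}-\cos\theta_l=\frac{\sin\theta_l-\theta_l\cos\theta_l}\pi=\frac{\theta_l^3}{3\pi}+O(\theta_l^5).$$

Thus $\theta_l\downarrow0$ and $1/\theta_{l+1}=1/\theta_l+1/(3\pi)+O(\theta_l)$. It follows that $\theta_l=3\pi/l+O(l^{-2}\log l)$. The asymptotics now follow from $v=1-\cos\theta_L$ and $t=\prod_{l<L}(1-\theta_l/\pi)$.

For $q=\cos\theta\in[0,1)$, choose $j\le C/\theta$ with $\theta_j\le\theta$. By monotonicity,

$$0\le\xi(q)-c_0\le\cos\theta_{L+j}-\cos\theta_L\le Cj/L^3,$$

which gives (1). For $q<0$, convexity gives $-t\le\xi(q)-c_0\le0$, and $t\le Cv/L$. ∎

**Lemma 2.** *For all $m,d,x,y$,*

$$\mathbb E\big(h^L(x)\cdot h^L(y)-\xi(R(x,y))\big)^2\le C_L/m.\tag{2}$$

*For fixed $d$ and $m\to\infty$, $z$ converges in law in $C(S)$ to the centered Gaussian field with covariance $\xi(R)$. All moments of $\|z\|_\infty$ stay bounded, and $\Phi_{\rm mm}$ converges jointly with $z$.*

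*Proof.* Let $\Sigma_l$ be the Gram matrix of $h^l(x),h^l(y)$. Given the earlier layers, $\Sigma_{l+1}$ is an average of $m$ independent matrices with second moments at most $C|\Sigma_l|^2$ and mean $\Psi(\Sigma_l)$. The map $\Psi$ keeps the diagonal and applies $\kappa$ to the correlation. It has linear growth and is Lipschitz near the matrices with unit diagonal. Hence $|\Psi(\Sigma)-\Psi(\Sigma')|\le C|\Sigma-\Sigma'|$ whenever $\Sigma'$ has unit diagonal, and (2) follows by induction.

Given the hidden layers, $z$ is Gaussian. The standard deviations of $z(x)$ and $z(x)-z(y)$ are at most $N$ and $N|x-y|$, where $N=\prod_l\sqrt{2/m}\,\|W^l\|_{\rm op}$ has moments bounded in $m$. Kolmogorov's criterion gives tightness and the moment bounds, and (2) identifies the limit. The limit has nondegenerate increments, so its extremizers are almost surely unique (Kim and Pollard, Lemma 2.6). This gives the joint convergence. ∎

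Lemmas 3–6 concern this *limit field*. Up to an additive constant it equals $\ell+g$. Here $\ell(x)=\sqrt{t/d}\,G\cdot x$ for a standard Gaussian vector $G$, and $g$ is an independent field with covariance $\zeta(R)$.

Let $w$ be a centered Gaussian field whose covariance $\xi_0(R)$ is a sub-series of $\xi(R)$. Then $\mathbb E(w(x)-w(y))^2\le\xi_0'(1)|x-y|^2/d$. By (R3) and Dudley's bound, for $0<\delta\le1$,

$$\mathbb E\max w\le\sqrt{\xi_0'(1)d},\qquad \mathbb E\sup_{|x-y|\le\delta\sqrt d}|w(x)-w(y)|\le C\delta\sqrt{d\log(2/\delta)}.\tag{3}$$

Both suprema have fluctuations $O(1)$, by Gaussian concentration.

For $\varphi\in\mathcal P$ put $A_s(\varphi)=s\varphi(0)+\int_0^1\zeta''\varphi$ and $J(\varphi)=\int_0^11/\varphi$. Define

$$\Gamma(s)=\inf_{\mathcal P}\tfrac12(A_s+J)=\inf_{\mathcal P}\sqrt{A_sJ}.$$

The two infima agree because $\varphi$ can be rescaled.

**Lemma 3.**

*(a) As $d\to\infty$, $d^{-1/2}\max_x(g(x)+\sqrt{s/d}\,G\cdot x)\to\Gamma(s)$ in $L^1$.*

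*(b) The derivative $\chi=2\Gamma'(t)$ exists, and $\Gamma(s)\le\Gamma(t)+\chi(s-t)/2$ for all $s\ge0$. In probability, $\ell(x_{\max})/\sqrt d\to t\chi$ and $\ell(x_{\min})/\sqrt d\to-t\chi$.*

*(c) $\Gamma(0)\ge\sqrt{1-\rho_L}\,\Gamma(t)>0$.*

*(d) As $L\to\infty$, $\Gamma(t)^2/v\sim v\chi^2\sim2\log L$.*

*Proof.* By concavity, $\psi(q)=\varphi(q)/(1-q)$ is nondecreasing. Consequently

$$\int_0^1\zeta''\varphi\ge\varphi(0)\int_0^1\zeta''(q)(1-q)\,dq=\zeta(1)\varphi(0),\tag{4}$$

and the same holds for truncations of $\zeta$.

(a) Truncate $\zeta$ at degree $k\ge2$. For the truncation, the claim follows from (R1), rotation invariance and $|G|/\sqrt d\to1$. By (3), the discarded field changes the normalized maximum by an amount that vanishes as $k\to\infty$. By (4), the truncated minimizers have $\varphi(0)\le2\Gamma(s)/c_2$. So the discarded terms change the infimum by at most $(\Gamma(s)/c_2)\sum_{p>k}pc_p$, which also vanishes.

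(b) The function $\Gamma$ is concave, being an infimum of affine functions. By (a), $\gamma\mapsto\Gamma(\gamma^2)$ is convex. Together these force the one-sided derivatives at $t>0$ to agree, and concavity gives the tangent bound. The number $\ell(x_{\max})/\sqrt{td}$ is a subgradient at $\gamma=\sqrt t$ of the convex function $d^{-1/2}\max_x(g(x)+\gamma G\cdot x/\sqrt d)$. It therefore converges to the derivative of the limit, which is $\sqrt t\,\chi$. Sign symmetry handles the minimum.

(c) By (4), $A_t\le A_0/(1-\rho_L)$. Also $A_tJ\ge t>0$, because $J\ge1/\varphi(0)$.

(d) Put $\Lambda=2\log L$. The function $\varphi(q)=1+\delta-q$ has $A_t=v+\delta$ and $J=\log(1+1/\delta)$. Taking $\delta=v/\log L$ gives $\Gamma(t)^2\le(1+o(1))v\Lambda$.

Now take $\varphi$ with $A_t(\varphi)=J(\varphi)\le\Gamma(t)+\varepsilon$. Then $\Gamma(s)\le\Gamma(t)+\varepsilon+(s-t)\varphi(0)/2$ for all $s$, so $\varphi(0)\to\chi$ as $\varepsilon\to0$. For each $L$ choose $\varepsilon\le\Gamma(t)/L$ so small that $|\varphi(0)-\chi|\le1$.

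Let $\omega=v^{-1}\big(t\delta_0+\zeta''(q)(1-q)\,dq\big)$, which is a probability measure. Put $\beta=\int\psi\,d\omega$. Substituting $y=-\log(1-q)$ gives

$$v\beta=A_t(\varphi)=J(\varphi)=\int_0^\infty\frac{dy}{\psi(1-e^{-y})}.\tag{5}$$

Integration by parts, convexity and (1) give

$$\omega[0,q]=\frac{\xi(q)-c_0+(1-q)\xi'(q)}v\le\frac{2(\xi(\frac{1+q}2)-c_0)}v\le\frac C{L\sqrt{1-q}}.\tag{6}$$

At $q_2=1-\Lambda^2/L^2$ the right side is $o(1)$. Monotonicity of $\psi$ then gives $\psi\le(1+o(1))\beta$ on $[0,q_2]$, that is, for $y\le\Lambda-2\log\Lambda$. By (5), $v\beta^2\ge(1-o(1))\Lambda$. Since $v\beta\sim\Gamma(t)$, we obtain

$$v\beta^2\sim\Gamma(t)^2/v\sim\Lambda .$$

In particular $\beta\to\infty$, so it remains to show that $\varphi(0)\sim\beta$.

Let $q_1=1-1/L$. Form $\tilde\varphi\in\mathcal P$ by replacing $\varphi$ on $[0,q_1]$ with a supporting line at $q_1$. On that interval,

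$$\varphi(q)\le\tilde\varphi(q)\le(1-q)\psi(q_1),\qquad \tilde\varphi(q)\le(1-q)\tilde\varphi(0)+\psi(q_1)/L .$$

The first bound gives $\tilde\varphi(0)\le(1+o(1))\beta$. The second gives $\psi\le\tilde\varphi(0)+o(\beta)$ for $y\le\Lambda/4$. So (5) yields

$$(1+o(1))\frac\Lambda\beta\ \ge\ \frac{\Lambda/4}{\tilde\varphi(0)+o(\beta)}+\Big(\frac34-o(1)\Big)\frac\Lambda\beta .$$

Hence $\tilde\varphi(0)\sim\beta$.

Finally, near-optimality of $\varphi$ and (6) give

$$J(\varphi)-J(\tilde\varphi)\le A_t(\tilde\varphi)-A_t(\varphi)+2\varepsilon\le v\psi(q_1)\,\omega[0,q_1]+2\varepsilon\le Cv\beta/\sqrt L .$$

Write $\varphi(0)=(1-\alpha)\tilde\varphi(0)$. On $[0,\alpha/2]$ we have $\varphi\le(1-\alpha)\tilde\varphi(0)$ and $\tilde\varphi\ge(1-\alpha/2)\tilde\varphi(0)$. Thus $J(\varphi)-J(\tilde\varphi)\ge\alpha^2/(4\tilde\varphi(0))$. It follows that $\alpha^2\le Cv\beta^2/\sqrt L\to0$. ∎

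**Lemma 4.** *For large $L$, put $r_L=CL^{-1/16}\sqrt{\log L}$. Then $\mathbb P(|R(x_{\max},x_{\min})|>r_L)\to0$ as $d\to\infty$.*

*Proof.* Let $u=(\ell+g)/\sqrt{vd}$. Its maximum and minimum converge to $\pm\gamma_0$, where $\gamma_0=\Gamma(t)/\sqrt v$. Suppose that, for a sign $\sigma$ and some $r>0$, the event $\sigma R(x_{\max},x_{\min})\ge r$ has probability bounded away from zero along a sequence of dimensions. We bound $r$. Below, $o(1)$ refers to $d\to\infty$.

*Step 1: place the extrema in separated caps.* By Lemma 3(b) and Cauchy–Schwarz, $|x_{\max}-x_{\min}|^2/d\ge4t\chi^2-o(1)$ in probability. By Lemmas 1 and 3(d), $4t\chi^2>1/L$ for large $L$.

Put $\tau=L^{-3/4}$, and for a unit vector $e$ let $S_\pm=\{x\in S:\pm x\cdot e\ge\tau\sqrt d\}$. Fix $x,y\in S$ with $|x-y|^2\ge d/L$. Then $(x,y)\in S_+\times S_-$ as soon as

$$e\cdot\frac{x-y}{|x-y|}\ge4L^{-1/4}\quad\text{and}\quad|e\cdot(x+y)|\le2\tau\sqrt d .$$

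For uniform $e$, the first event has probability at least $\exp(-Cd/\sqrt L)$. Given the first, the second has probability tending to one, because $x+y\perp x-y$.

By rotation invariance we may fix $e$ instead. Put $\lambda=L^{-1/16}$ and

$$M=\max_{S_+\times S_-}\big[u(x)-u(y)+\sigma\lambda R(x,y)\big].$$

Then $M\ge2\gamma_0+\lambda r-o(1)$ with probability at least $\exp(-Cd/\sqrt L)$. The process defining $M$ has variance at most $4/d$, so Gaussian concentration forces

$$\mathbb EM\ge2\gamma_0+\lambda r-CL^{-1/4}-o(1).\tag{7}$$

*Step 2: decouple the caps.* Define $M'$ by replacing $u(y)$ with an independent copy $u'(y)$. Points in opposite caps have $1-R\ge2\tau^2$. By (1), the covariances of the two processes therefore differ by at most $CL^{-1/4}/d$. Apply (R3) on a net of $S_+\times S_-$ with mesh $L^{-2}\sqrt d$, whose log-cardinality is at most $Cd\log L$. By (3), the discretization error is at most $CL^{-1}\sqrt{\log L}$. Hence

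$$\mathbb EM\le\mathbb EM'+CL^{-1/8}\sqrt{\log L}.\tag{8}$$

*Step 3: bound the decoupled maximum.* Enlarge the domain to $S\times S$. By invariance of $u'$, we may replace $\sigma R(x,y)$ with $x\cdot Uy/d$ for an independent Haar orthogonal matrix $U$.

Realize $U$ through the polar decomposition $Z=U|Z|$ of a $d\times d$ standard Gaussian matrix. The two factors are independent, and $\mathbb E|Z|=b\sqrt d\,I$ for a scalar $b$. Hölder's inequality, with $\mathbb E\operatorname{tr}|Z|^2=d^2$ and $\mathbb E\operatorname{tr}|Z|^4\le3d^3$, gives $b\ge1/2$. Since $U=\mathbb E[Z\mid U]/(b\sqrt d)$, Jensen's inequality gives

$$\mathbb EM'\le\mathbb E\max_{S\times S}\Big[u(x)-u'(y)+\frac{\lambda\,x\cdot Zy}{b\,d^{3/2}}\Big].$$

Let $G',G''$ be new independent standard Gaussian vectors. The increments of $x\cdot Zy/d$ are dominated by those of $(G'\cdot x+G''\cdot y)/\sqrt d$, because $1-qq'\le(1-q)+(1-q')$ on $[-1,1]^2$. After this replacement, which (R3) permits, the maximum splits into two. Lemma 3 gives

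$$\limsup_{d}\mathbb EM'\le\frac{2\Gamma(t+4\lambda^2v)}{\sqrt v}\le2\gamma_0+4\lambda^2\chi\sqrt v\le2\gamma_0+C\lambda^2\sqrt{\log L}.$$

Together with (7) and (8), this yields $\lambda r\le CL^{-1/8}\sqrt{\log L}$. ∎

For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$. Let $\Pi_V$ average a function over the orthogonal maps that fix $V$ pointwise. Write $F=f-\mu\cdot x$, which is the part of $f$ in spherical harmonics of degree at least two.

**Lemma 5.** *As $d\to\infty$, $\mathbb E|\mu-\sqrt{t/d}\,G|^2\to0$ and $\mathbb E\sup_{\dim V\le2}\|\Pi_VF\|^2\to0$.*

*Proof.* With $R$ the overlap of two independent uniform points, the first expectation equals $d\,\mathbb E[R\zeta(R)]\le d\,\mathbb ER^4\le3/d$.

Let $F_p$ be the harmonic component of degree $p$. The field with covariance $\sum_{p\le k}c_pR^p$ is a polynomial of degree at most $k$. Hence $\sum_{p>k}\mathbb E\|F_p\|^2\le\sum_{p>k}c_p$, and it suffices to treat one fixed $p\ge2$. We may also assume $\dim V=2$.

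The harmonics of degree $p$ form a space of dimension at least $d^2/2$. So $F_p$ is an isotropic Gaussian vector with coordinate variance at most $2/d^2$. On this space $\Pi_V$ is an orthogonal projection of rank at most $(p+1)^2$, since its range consists of polynomials in $P_Vx$ of degree at most $p$.

Choose $(C/\delta)^{2d}$ planes such that every plane is the image of one of them under a rotation within $\delta$ of the identity in operator norm. Such a rotation acts on $p$-tensors, and hence on these harmonics, within $p\delta$ of the identity. A union bound for chi-square variables gives

$$\mathbb E\sup_V\|\Pi_VF_p\|^2\le C_p\big(d^{-1}\log(C/\delta)+\delta^2\big).$$

Take $\delta=1/d$. ∎

**Lemma 6.** *For $0<r<\Gamma(0)$ there is $c>0$ with the following properties.*

*(a) With probability tending to one, $\max_{S\cap V^\perp}g>r\sqrt d$ simultaneously for all subspaces $V$ with $\dim V\le cd$.*

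*(b) For large $d$, $\mathbb P(\max g\le r\sqrt d)\le e^{-cd^2}$.*

*Proof.* Fix $r'\in(r,\Gamma(0))$ and a small $\delta>0$. Apply (R2) to a truncation of $g$, and (3) to the remainder. With probability tending to one, there are exponentially many points with pairwise $|R|\le\delta$ and $g\ge r'\sqrt d$.

Given $V$, cover its ball of radius $\sqrt d$ by $(3/\delta)^{cd}$ balls of radius $\delta\sqrt d$. If $c$ is small, one ball contains the projections of at least $1/\delta$ of the points. The average of these points has squared norm at most $2\delta d$. So each of them has $|P_Vx|\le(\sqrt{2\delta}+2\delta)\sqrt d$ and lies within $C\sqrt{\delta d}$ of $S\cap V^\perp$. For small $\delta$, (3) proves (a).

Apply (a) repeatedly at level $r'$. With probability tending to one, this gives $n=\lfloor c'd\rfloor$ orthogonal points with $g>r'\sqrt d$, for some $c'>0$. Let $M$ be the maximum of $n^{-1}\sum_ig(x_i)$ over orthogonal $n$-tuples. Then $M\le\max g$, and the median of $M$ is at least $r'\sqrt d$. Each average has variance at most $1/n$, because $\zeta(0)=0$. Gaussian concentration gives $\mathbb P(M\le r\sqrt d)\le\exp(-(r'-r)^2nd/2)$, which proves (b). ∎

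### B.3 Proof of Proposition 1

Let $\bar h$ be the uniform average of $h^L$, and put $K(x,y)=(h^L(x)-\bar h)\cdot(h^L(y)-\bar h)$. This is the covariance of $f$ given the hidden layers. By (2) and Jensen's inequality,

$$K(x,y)=\xi(R(x,y))-c_0-b_d+\Delta(x,y),\qquad\mathbb E\Delta(x,y)^2\le C_L/m.\tag{9}$$

Here $b_d=\mathbb E\,\xi(R(x,Y))-c_0$ for uniform $Y$. The odd moments of $R(x,Y)$ vanish and the positive even moments are at most $1/d$, so $0\le b_d\le v/d$. Taking $y=x$ proves the first claim.

The second claim follows from Lemma 1. For the third, use (1) at $q=1-1/(2k)$, where $q^p\ge1/2$ for all $p\le k$. ∎

### B.4 Proof of Theorem 1

By Lemmas 2 and 3, $f_{\max}/\sqrt d$ and $-f_{\min}/\sqrt d$ converge to $\Gamma(t)$. By Lemma 3(c), the lower bound follows if $\mathbb P(\|f-D(\Phi)\|_\infty\le r\sqrt d)\to0$ for each $0<r<\Gamma(0)$.

*Explanations with $B$ bits.* Write $\operatorname{osc}=\sup-\inf$. Fix the hidden layers and a function $w$, and let $\mathcal K_w=\{a:\operatorname{osc}(a\cdot h^L-w)\le2r\sqrt d\}$. Then $\mathcal K_{-w}=-\mathcal K_w$ and $\frac12(\mathcal K_w+\mathcal K_{-w})\subseteq\mathcal K_0$. By log-concavity, the Gaussian measure of $\mathcal K_w$ is at most that of $\mathcal K_0$.

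The decoder has at most $2^B$ outputs, so it succeeds with probability at most $2^B\,\mathbb P(\operatorname{osc}z\le2r\sqrt d)$. Lemma 2, Anderson's inequality and Lemma 6(b) bound the upper limit of this quantity as $m\to\infty$ by

$$2^B\,\mathbb P(\operatorname{osc}(\ell+g)\le2r\sqrt d)\le2^B\,\mathbb P(\operatorname{osc}g\le2r\sqrt d)\le2^{B+1}e^{-cd^2}.$$

This tends to zero when $B=o(d^2)$.

*The exact visualization.* Fix $n$. Consider the event that $|f_{\max}+f_{\min}|<2r\sqrt d$ and that $f$ takes values above $r\sqrt d$ and below $-r\sqrt d$ on every subspace of codimension at most $2n+2$. For the limit field its probability tends to one. To see this, apply Lemma 6(a) to $\pm g$ at a slightly higher level, and add $G$ to $V$ so that $\ell$ vanishes. The event is open in $C(S)$, so its probability also tends to one in the limit for finite networks.

On this event let $V=\operatorname{span}(x_{\min},x_{\max})$. Choose orthogonal $y_1,\dots,y_{2n}\in S\cap V^\perp$ with $f(y_i)>r\sqrt d$ for $i\le n$ and $f(y_i)<-r\sqrt d$ for $i>n$.

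Let $U$ be Haar distributed among the orthogonal maps fixing $V$ pointwise. The law of $(f,\Phi_{\rm mm})$ is invariant under simultaneous orthogonal transformations, so

$$(f\circ U^{-1},\Phi_{\rm mm})\ \overset{\rm law}=\ (f,\Phi_{\rm mm}).\tag{10}$$

Given $(f,\Phi_{\rm mm})$, the numbers $D(\Phi_{\rm mm})(Uy_i)$ are exchangeable. If the decoder is within $r\sqrt d$ of $f\circ U^{-1}$, exactly the first $n$ of them are positive. This has probability at most $1/\binom{2n}n$. If the decoder classifies every input correctly, exactly the first $n$ exceed the midpoint, and the same bound applies. Let $n\to\infty$.

*The converse.* Clip the coordinates of $\mu$ to $[-1,1]$ and round them to multiples of $1/d$. The result $\hat\mu$ has $O(d\log d)$ bits. By Lemma 5, $\mathbb E|\hat\mu-\sqrt{t/d}\,G|^2\to0$ for the limit field. Hence $\|f-\hat\mu\cdot x\|_\infty/\sqrt d\to\Gamma(0)$. By Lemma 3(b,d),

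$$\frac{\Gamma(0)}{\Gamma(t)}\le1-\frac{t\chi}{2\Gamma(t)}=1-\big(\tfrac12+o(1)\big)\rho_L.\qquad∎$$

### B.5 Proof of Theorem 2

The decoder $\mathbb E[f(x)\mid\Phi_{\rm mm}]$ is optimal at every $x$. By rotation invariance, its error does not depend on $x$. We may therefore take $\nu$ uniform.

Let $V=\operatorname{span}(x_{\min},x_{\max})$. By (10), $\mathbb E[f\mid\Phi_{\rm mm}]=\mathbb E[\Pi_Vf\mid\Phi_{\rm mm}]$. Since $\Pi_V$ preserves harmonic degree,

$$\mathbb E\|f\|^2-v\,\mathcal E_\nu(\Phi_{\rm mm})\le\mathbb E|P_V\mu|^2+\mathbb E\sup_{\dim V'\le2}\|\Pi_{V'}F\|^2.\tag{11}$$

Write $R_*=R(x_{\max},x_{\min})$. The Gram matrix of the two extremizers has smallest eigenvalue $d(1-|R_*|)$. Therefore

$$|P_V\mu|^2\le\min\left\{|\mu|^2,\ \frac{(\mu\cdot x_{\max})^2+(\mu\cdot x_{\min})^2}{d(1-|R_*|)}\right\},$$

where the fraction is infinite if $|R_*|=1$. The right side is upper semicontinuous in $(f,\Phi_{\rm mm})$ and at most $\|f\|_\infty^2$. So Lemma 2 lets us pass to the limit field.

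Now let $d\to\infty$. By Lemma 5, the last term of (11) vanishes and $|\mu|^2\to t$ in $L^1$. With Proposition 1, this gives the bound $1-\rho_L$. By Lemmas 3(b) and 5, both $\mu\cdot x_{\max}/\sqrt d$ and $-\mu\cdot x_{\min}/\sqrt d$ tend to $t\chi$. For large $L$, Lemma 4 then bounds the upper limit of (11) by $2t^2\chi^2/(1-r_L)$.

For the other direction, take $D(x)=t\chi\,(x_{\max}-x_{\min})\cdot x/\sqrt d$. Then

$$\|f\|^2-\|f-D\|^2=\frac{2t\chi\,\mu\cdot(x_{\max}-x_{\min})}{\sqrt d}-2t^2\chi^2(1-R_*).$$

The lower limit of its expectation is at least $2t^2\chi^2(1-r_L)$. Finally, $r_L\to0$, and Lemma 3(d) gives

$$\frac{2t^2\chi^2}v=2\rho_L^2\,v\chi^2=(4+o(1))\rho_L^2\log L.\qquad∎$$

### B.6 Proof of Theorem 3

Condition on the hidden layers and reveal them to the decoder. Let $H:\mathbb R^m\to L^2(\nu)$ be the map $a\mapsto f$, so that $HH^*$ is the operator with kernel $K$. By (9), $K=K_1-b_d+K_2$. Here $K_1=\sum_{p=1}^kc_pR^p$ is positive semidefinite with trace $v\rho_{L,k}$, the constant kernel $b_d$ is positive semidefinite, and

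$$\mathbb E\|K_2\|_{\rm HS}\le v\sqrt{\mathbb ER(X,X')^{2k+2}}+C_L/\sqrt m .$$

Let $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le2B$. Write $H=K^{1/2}O$ with $O$ a partial isometry. Then $\tilde Q=OQO^*$ satisfies $0\preceq\tilde Q\preceq I$ and $\|\tilde Q\|_{\rm HS}^2\le2B$. Thus

$$\operatorname{tr}(HQH^*)=\operatorname{tr}(K\tilde Q)\le v\rho_{L,k}+\sqrt{2B}\,\|K_2\|_{\rm HS}.\tag{12}$$

Given a value of $\Phi$ that has probability $p$, the law of $a$ has relative entropy at most $\log(1/p)$. By (R4), there is a standard Gaussian $a'$ independent of $\Phi$ with $\mathbb E|a-a'|^2\le2B$.

*Regression.* Put $\bar a=\mathbb E[a\mid\Phi]=\mathbb E[a-a'\mid\Phi]$. By Jensen's inequality, $Q=\mathbb E\bar a\bar a^\top$ satisfies $Q\preceq I$ and $\operatorname{tr}Q\le2B$. The best decoder is $H\bar a$, with error $\operatorname{tr}K-\operatorname{tr}(HQH^*)$. Average over the hidden layers and use (9) and (12) to get $\mathcal E_\nu\ge1-\eta$.

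*Classification.* Put $f'=Ha'$. Applying (12) to $Q=\frac14\mathbb E(a-a')(a-a')^\top$ and averaging gives $\mathbb E(f(X)-f'(X))^2\le4v\eta$. A guess based on $(\Phi,X)$ matches the sign of $f'(X)$ with probability at most $1/2$. For any $\tau>0$, its success probability for $f(X)$ is therefore at most

$$\tfrac12+\mathbb P(|f(X)|\le\tau\sqrt v)+4\eta/\tau^2 .$$

Given $X$ and the hidden layers, $f(X)$ is Gaussian with variance $K(X,X)$. By (9), the middle term is at most $C\tau+\mathbb P(K(X,X)<v/4)\le C\tau+\eta$. Take $\tau=\eta^{1/3}$ if $\eta\le1$. Otherwise the claim is trivial.

*Uniform inputs.* Take $k=1$ and use $\mathbb ER^4\le3/d^2$. The decoder $\hat\mu\cdot x$ from B.4 has error $\mathbb E\|f\|^2-\mathbb E|\mu|^2+\mathbb E|\mu-\hat\mu|^2$, which tends to $v-t$. ∎

### B.7 Proof of Theorem 4

(a) The Gibbs law is the posterior law of the teacher. Averaging the posterior over the labels returns the prior. So the student's weights are independent standard Gaussians.

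(b) Constants here may depend on everything except $m$. Let $N\ge1$ bound the initial outputs on the training set and the initial operator norms of all layers divided by $\sqrt m$. We can choose $N$ with all moments bounded in $m$. At Euclidean distance $s$ from initialization, the gradient of the output with respect to the weights is bounded by a polynomial in $N+s$. By induction over the steps, the total displacement is bounded by a polynomial in $N$, and so is $\|\hat f-f\|_\infty$. It therefore suffices to prove convergence in probability on the event that $N$ and the displacement are at most a constant $C_0$.

Condition on the initial $W^1,\dots,W^L$, and let $a_1,\dots,a_m$ be the initial rows of $W^{L+1}$. For a perturbation $E=(E^1,\dots,E^L)$ of the first $L$ layers with Frobenius norm at most $C_0$, let $w_E(x)$ be the change in $h^L(x)$. Then

$$|w_E(x)|\le\frac C{\sqrt m},\qquad|w_E(x)-w_{E'}(x')|\le\frac{C\max_l\|E^l-E'^l\|_{\rm op}}{\sqrt m}+C|x-x'| .$$

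Fix $\delta>0$. Discarding singular values below $\delta$ leaves matrices of rank at most $C_0^2/\delta^2$. So the perturbations have a $C\delta$-net in operator norm of size $e^{C_\delta m}$. The sphere has a $\delta/\sqrt m$-net $\mathcal N$ of size polynomial in $m$.

For fixed $E$, the average $m^{-1}\sum_i\max_{x\in\mathcal N}|a_i\cdot w_E(x)|$ has mean $O(\sqrt{\log m/m})$. It is $C/m$-Lipschitz in the Gaussian matrix $W^{L+1}$. For large $m$ it therefore exceeds $\delta$ with probability at most $e^{-\delta^2m^2/C}$. Take a union bound over the net, and use $|a_i|\le C_0\sqrt m$ for the discretization. Outside an event of vanishing probability,

$$\sup_E\frac1m\sum_i\sup_{x\in S}|a_i\cdot w_E(x)|\le C\delta .$$

The movement of the rows $a_i$ adds at most $C/\sqrt m$ to the average sup-norm change of the $m$ units. So this average tends to zero in probability. The trained units are exchangeable, so the same holds for each one.

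An explanation of $\hat f$ with $B$ bits is also a $B$-bit explanation of $f$. Hence the bounds of Theorems 1 and 3 transfer. For signs, we also use that the limit law of $f(X)$ has no atom.

For Theorem 2, the pair $(\hat f,\Phi_{\rm mm}(\hat f))$ converges in law to that of the limit field. Choose a finite grid whose cell boundaries are null for this law. The optimal error for the rounded visualization then converges to its value for the limit field. Rounding cannot reduce that error. On a fine grid, it changes the error of the linear decoder in B.5 arbitrarily little.

(c) The explanation is a $B$-bit random variable defined jointly with the teacher. Apply Theorem 3 and the triangle inequality in $L^2$. ∎

## C Limitations

1. We strengthen the neural network case of the theorem of Geirhos et al. We do not treat their other function classes or convolutional architectures.
2. Theorems 1 and 2 take the width to infinity before the dimension. Only Theorem 3 gives an explicit bound at finite width.
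3. The formula in Theorem 2 is asymptotic in depth, and the proof gives slow convergence. Shallow units have a large linear part: $\rho_1\approx0.73$.
4. Theorem 4 does not cover feature learning on one fixed, structured task. Some restriction is necessary, since a nonzero linear unit on $S$ is determined exactly by its visualization.
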